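# The number of pieces of an empirical efficient frontier – a cube-root law for the Markowitz model with a shortfall constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a shortfall probability is replaced by a relative frequency, the efficiency set of the mean–variance problem can fall apart. We count its connected components for $n$ independent normal return vectors and a positive target return. We assume that the tangency portfolio holds every asset and that the constraint is slack on the fully invested part of the classical frontier. The true efficiency set is then an arc. For every fixed number of assets, at least two, the number of components of the empirical one is of exact order $n^{1/3}$ in probability. For two assets the normalized number converges in distribution to an explicit multiple of the maximum of Brownian motion with parabolic drift.

**Keywords:** multiobjective programming, connectedness, Markowitz model, probabilistic constraints, cube-root asymptotics

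## 1. Introduction

An investor who does not know the distribution of the returns computes the efficient frontier from a sample. Stability theory says when the result is close to the true frontier. But a set can be close to an arc and still consist of many pieces. At every break the efficient portfolio jumps, and a path-following method has to be restarted.

Vogel (1999) studied the Markowitz model with a shortfall constraint under two approximations, one by relative frequencies and one by a fitted normal distribution. Her stability results treat the two alike. Later work gives consistency results (Bonnel and Collonge, 2014) and confidence sets (Vogel, 2017) for multiobjective problems, again in terms of distances and inclusions.

Efficiency sets of compact convex problems are connected (Naccache, 1978), but the empirical constraint is not convex. Gaivoronski and Pflug (2005) describe the irregular behaviour of the empirical value-at-risk, and Cesarone et al. (2021) compute efficient portfolios under such a constraint by mixed-integer programming. We know of no earlier result on the number of pieces of this frontier.

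We consider normal returns, for which the true constraint only removes an end of the classical frontier. Under the two assumptions of Section 2, the fitted normal model preserves connectedness, whereas relative frequencies produce about $n^{1/3}$ pieces. The exponent does not depend on the number of assets.

The mechanism is as follows. Moving away from the tangency portfolio raises the standardized empirical quantile by a chance amount of order $n^{-2/3}$. We show that this gain is collected in steps of order $1/n$, each of which breaks the frontier.

The size of the gain comes from the theory of Kim and Pollard (1990). Comparing a number of records with a maximum is an idea from persistence problems (Molchan, 1999; Aurzada et al., 2018). Inserting random points to compare almost extreme configurations with extreme ones is in the spirit of Clarkson and Shor (1989). The main new step is Lemma 4.2, which makes this comparison with no logarithmic loss in any dimension.

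Section 2 contains the model and the theorems. Section 3 reduces the problem to the jumps of a monotone function. Section 4 determines the order of their number, Section 5 treats two assets, and Section 6 concludes.

## 2. Mathematical model

Fix $p\ge2$, $\alpha>0$ and $\eta\in(0,1)$, and put $d=p-1$. Let $\rho,\rho_1,\rho_2,\dots$ be independent $\mathcal N(\mu,B)$ vectors in $\mathbb R^p$, with $B$ positive definite. With $\Delta=\{x\ge0:\sum_i x^i\le1\}$, the true problem is to minimize

$$\mathbf f_o(x)=(-x\cdot\mu,\ x\cdot Bx)\quad\text{over}\quad\Gamma_o=\{x\in\Delta:P(x\cdot\rho\ge\alpha)\ge\eta\}.$$

Its efficiency set $E_o$ consists of the nondominated points of $\mathbf f_o(\Gamma_o)$. Minimization over all of $\Delta$ is called the *classical* problem.

Let $\mathbf f_n$ be formed with the sample mean $\bar\rho_n$ and the sample covariance matrix $B_n$, and put $k=\lfloor(1-\eta)n\rfloor$. The *empirical* problem is to minimize $\mathbf f_n$ over

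$$\Gamma_n=\{x\in\Delta:\#\{j\le n:x\cdot\rho_j<\alpha\}\le k\}.$$

Its efficiency set $E_n$ is semialgebraic, so it has a finite number $K_n$ of connected components.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put

$$z=\Phi^{-1}(\eta),\qquad m=(\mu\cdot B^{-1}\mu)^{1/2}.$$

The *parametric* problem has the objective $\mathbf f_n$ and the shortfall constraint $x\cdot\bar\rho_n-z(x\cdot B_nx)^{1/2}\ge\alpha$.

We make two assumptions.

**(A1)** All components of $B^{-1}\mu$ are positive.

**(A2)** Every weakly efficient solution $x$ of the classical problem with $\sum_ix^i=1$ satisfies $P(x\cdot\rho\ge\alpha)>\eta$.

For example, (A2) holds if $\eta\ge1/2$ and $P(\rho^i\ge\alpha)>\eta$ for each asset.

The tangency portfolio $x^*$ is the multiple of $B^{-1}\mu$ with sum one. It maximizes the ratio of mean to standard deviation, with value $m$, and is therefore classically efficient. By (A2), its standard deviation $\sigma^*$ satisfies

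$$\sigma^*(m-z)>\alpha.\tag{1}$$

**THEOREM 2.1** *Suppose that (A1) and (A2) hold.*

*i) $E_o$ is an arc. With probability tending to one, so is the efficiency set of the parametric problem.*

*ii) For every $\varepsilon>0$ there are $0<c<C<\infty$ such that, for all large $n$,*
$$P\big(cn^{1/3}\le K_n\le Cn^{1/3}\big)\ge1-\varepsilon.$$

*iii) All components of $E_n$ but one lie within distance $O_P(n^{-2/3})$ of its point of least variance.*

**THEOREM 2.2** *Suppose that (A1) and (A2) hold and that $p=2$. Then, in distribution,*

$$\frac{K_n}{n^{1/3}}\longrightarrow\Big(\frac{2\varphi(z)}{\pi m}\Big)^{1/3}M,\qquad M=\max_{t\in\mathbb R}\big(W(t)-t^2/2\big),$$

*where $W$ is a two-sided standard Brownian motion.*

The law of $M$ is known, and $\mathbb EM=0.99619\ldots$ (Janson et al., 2010). Since $\mathbf f_n$ maps the set of efficient portfolios continuously onto $E_n$, that set has at least $K_n$ components.

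## 3. The efficiency set and the empirical quantile

Let $m_n,x_n^*,\sigma_n^*$ be the sample versions of $m,x^*,\sigma^*$. Choose a matrix $\Theta_n$, depending only on $(\bar\rho_n,B_n)$, with $\Theta_nB_n\Theta_n^\top=I$ and $\Theta_n\bar\rho_n=m_ne_1$. Put $\zeta_j=\Theta_n\rho_j$.

By normal sampling theory, the residuals $\zeta_j-m_ne_1$ are independent of $m_n$. They have the joint law of $S^{-1/2}(X_j-\bar X)$, where $X_1,\dots,X_n$ is a standard normal sample with sample mean $\bar X$ and sample covariance matrix $S$. This is also the conditional law of $(X_j)$ given $\bar X=0$ and $S=I$.

For a unit vector $u$, let $\vartheta(u)$ be its angle with $e_1$. Distances on the sphere are geodesic. Let $q(u)$ be the $(k+1)$-th smallest of the numbers $u\cdot\zeta_j$, and define

$$\bar y=\max q,\qquad H_n=\bar y-q(e_1),\qquad r(y)=\min\{\vartheta(u):q(u)\ge y\},$$

with $r(y)=\infty$ for $y>\bar y$. The function $r$ is nondecreasing and left-continuous. We call $y$ a *jump* if $r(y+)>r(y)$. A vector $u$ attaining $r(y)$ is a *minimizer* at level $y$.

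**LEMMA 3.1** *We have $q(e_1)=m_n-z+O_P(n^{-1/2})$ and $r(\bar y)=O_P(n^{-1/3})$. In distribution,*

$$n^{2/3}H_n\longrightarrow\max_{h\in\mathbb R^d}\Big((2/\pi)^{1/4}\varphi(z)^{-1/2}W(h)-\tfrac m2|h|^2\Big),$$

*where $W$ is the centred Gaussian field with $W(0)=0$ and $\mathbb E(W(h)-W(h'))^2=|h-h'|$. The limit is almost surely positive and finite.*

**Proof.** Put
$$\nu_n(u,t)=n^{-1}\#\{j:u\cdot X_j<t\}-\Phi(t),\qquad \nu_n^\circ=\nu_n-\nu_n(e_1,-z).$$
Half-spaces form a Vapnik–Chervonenkis class, so $\sup|\nu_n|=O_P(n^{-1/2})$.

If $\vartheta(u)+|t+z|\le\delta$, the indicators of $\{u\cdot X<t\}$ and $\{X^1<-z\}$ differ only on $\{|X^1+z|\le\delta(1+|X|)\}$, which has probability $O(\delta)$. The indicators are also Lipschitz in $L^1$ as functions of $(u,t)$. Sections 3 and 4 of Kim and Pollard (1990) therefore give the following facts.

a) The expected supremum of $|\nu_n^\circ|$ over $\vartheta(u)+|t+z|\le\delta$ is at most $C(\delta/n)^{1/2}$.

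b) For each $\varepsilon>0$, uniformly in $(u,t)$,
$$|\nu_n^\circ|\le\varepsilon\big(\vartheta(u)^2+(t+z)^2\big)+O_P(n^{-2/3}).$$

c) Let $u_h$ be the unit vector in the direction $(1,n^{-1/3}h)$. Then $n^{2/3}\nu_n^\circ(u_h,-z+sn^{-1/3})$ converges in distribution, uniformly on compact sets, to a continuous centred Gaussian field. At $s=0$ its increments have variance $\varphi(z)\sqrt{2/\pi}\,|h-h'|$.

Let $\tilde q(u)$ be the $(k+1)$-th smallest of the $u\cdot X_j$. At most $p$ of these numbers coincide, so
$$\Phi(\tilde q(u))+\nu_n(u,\tilde q(u))=1-\eta+O(1/n).$$
Hence $\tilde q(u)+z=O_P(n^{-1/2})$ uniformly. By b) and c),

$$|\tilde q(u)-\tilde q(e_1)|\le\varepsilon\vartheta(u)^2+O_P(n^{-2/3}),\qquad n^{2/3}\big(\tilde q(u_h)-\tilde q(e_1)\big)\Rightarrow(2/\pi)^{1/4}\varphi(z)^{-1/2}W(h).\tag{2}$$

With $u'=S^{-1/2}u/|S^{-1/2}u|$ we may write

$$q(u)=m_n\cos\vartheta(u)+|S^{-1/2}u|\,\tilde q(u')-(S^{-1/2}u)\cdot\bar X.$$

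Here $u'-u=O_P(n^{-1/2})$ uniformly. The functions $|S^{-1/2}u|$ and $(S^{-1/2}u)\cdot\bar X$ have Lipschitz constants $O_P(n^{-1/2})$ on the sphere. Thus (2) also holds for $q(u)-m_n\cos\vartheta(u)$.

In particular, $q(u)-q(e_1)\le-c\vartheta(u)^2+O_P(n^{-2/3})$. This confines the maximizers to distance $O_P(n^{-1/3})$ from $e_1$, and the limit law follows. The limit is finite because $W(h)=o(|h|^2)$ at infinity. It is positive because Brownian motion exceeds any parabola arbitrarily near zero. ■

**LEMMA 3.2** *With probability tending to one, $K_n$ equals the number of jumps of $r$, the jump at $\bar y$ included. Parts i) and iii) of Theorem 2.1 hold.*

**Proof.** All statements below hold with probability tending to one. The portfolio $x=\sigma\Theta_n^\top u$ has sample standard deviation $\sigma$ and sample mean $m_n\sigma\cos\vartheta(u)$. It satisfies the empirical shortfall constraint if and only if $\sigma q(u)\ge\alpha$. Thus no feasible portfolio has $\sigma<\alpha/\bar y$.

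For $\alpha/\bar y\le\sigma\le\sigma_n^*$, the largest mean compatible with this constraint is

$$m_n\sigma\cos r(\alpha/\sigma).\tag{3}$$

It is attained in $\Delta$. If $\sigma\ge\alpha/q(e_1)$, it is attained by $(\sigma/\sigma_n^*)x_n^*$. For smaller $\sigma$, Lemma 3.1 shows that it is attained near $\alpha x^*/(\sigma^*(m-z))$. This is an interior point of $\Delta$ by (A1) and (1).

The function (3) is strictly increasing in $\sigma$. Its graph is therefore the part of $E_n$ with $\sigma\le\sigma_n^*$. The number of components of this graph is one plus the number of jumps below $\bar y$.

Now take an efficient solution of the sample classical problem with $\sigma\ge\sigma_n^*$. It is fully invested. Otherwise, by convexity, it would remain efficient without the budget constraint, and would equal $tx_n^*$ with $t<1$.

Cluster points of such solutions are weakly efficient for the true classical problem. By (A2) and the uniform law of large numbers for half-spaces, all these solutions lie in $\Gamma_n$. So the remainder of $E_n$ is the classical frontier from $\mathbf f_n(x_n^*)$ onwards. This is an arc or a single point, and it adds no component.

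For the true and the parametric problem, the same argument applies with $q(u)$ replaced by $m\cos\vartheta(u)-z$ and $m_n\cos\vartheta(u)-z$, respectively. Then $r$ vanishes up to $\bar y$, which proves i). Part iii) follows from (3) and Lemma 3.1, since all jumps lie in $[q(e_1),\bar y]$. ■

The residuals are dependent. The next lemma, a conditioning estimate of the kind used by Diaconis and Freedman (1988), replaces the relevant ones by a Poisson process.

**LEMMA 3.3** *Let $G=\{X\in\mathbb R^p:X^1<1-z\}$, and let $\Pi^\circ$ be a Poisson process with intensity $n\mathcal N(0,I)$. Uniformly over Borel sets $\mathcal A$ of finite configurations,*

$$P\big(\{\zeta_j-m_ne_1\}_{j\le n}\cap G\in\mathcal A\big)\le C\,P(\Pi^\circ\cap G\in\mathcal A)+o(1).$$

**Proof.** Regard $\Sigma=\sum_j(X_j,X_jX_j^\top)$ as a vector in $\mathbb R^l$, where $l=p+p(p+1)/2$. The normal and Wishart densities show that a sum of $p+2$ such terms has a bounded density. This remains true if the $X_j$ are conditioned to lie outside $G$.

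For i.i.d. vectors with a finite nonsingular covariance matrix and a convolution power of bounded density, the densities of the normalized sums converge uniformly to the normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Hence the density of $\Sigma$ is at least $cn^{-l/2}$ near $t_0=(0,(n-1)I)$. For large $j$, a sum of $j$ conditioned terms has density at most $Cj^{-l/2}$.

Put $\pi_G=P(X_1\in G)<1$, and restrict attention to samples with at least $(1-\pi_G)n/2$ points outside $G$. By Bayes' formula, for almost every $t$ near $t_0$, the law of $\{X_j\}\cap G$ given $\Sigma=t$ is at most $C$ times its unconditional law.

The conditional samples are affine images of the residuals, depending continuously on $t$. Almost surely no residual lies on $\partial G$. So the bound passes to $t=t_0$ by weak convergence. The restriction on the number of points fails for the residuals with probability $o(1)$, by the uniform law of large numbers.

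Finally, write $\mathrm{Po}_a$ for the Poisson probabilities with mean $a$. The binomial probability of $j$ points in $G$ equals

$$\mathrm{Po}_{n\pi_G}(j)\,\frac{\mathrm{Po}_{n(1-\pi_G)}(n-j)}{\mathrm{Po}_n(n)}\le C\,\mathrm{Po}_{n\pi_G}(j).\qquad■$$

## 4. The order of the number of components

### 4.1. The Poisson model

Fix $L\ge1$. We condition on $m_n$ and, in Sections 4 and 5, write $m$ for it. Constants $c,C>0$ may depend on $L$, $p$ and $\eta$. All estimates are for large $n$ and are uniform for $m$ in a small neighbourhood of its true value.

Let $\Pi$ be a Poisson process with intensity $\lambda=n\mathcal N(me_1,I)$. Define $q$ and $r$ from its points, and put

$$V(u,y)=\#\{\zeta\in\Pi:u\cdot\zeta<y\}.$$

Then $q(u)\ge y$ if and only if $V(u,y)\le k$. Put

$$R=Ln^{-1/3},\qquad U=\{u:\vartheta(u)\le R\},\qquad Y_i=\{y:|y-(m-z)|\le iLn^{-1/2}\}\quad(i=1,2).$$

The function $r$ is strictly increasing on the interval
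$$Y=\{y\in Y_1:0<r(y)\le R\}.$$
Writing $|\cdot|$ also for Lebesgue measure, define

$$H=|Y|,\qquad\Lambda=|r(Y)|,\qquad K=\#\{\text{jumps }y\in Y_1:r(y)<R\}.$$

The pair $(K,H)$ is determined by $V$ on $\{\vartheta\le2R\}\times Y_2$. If all points have norm at most $\log n$, only points of $me_1+G$ are counted there. Lemma 3.3 thus gives

$$P_{\rm sample}\big((K,H)\in\mathcal A\big)\le C\,P_{\rm Poisson}\big((K,H)\in\mathcal A\big)+o(1).\tag{4}$$

By Lemmas 3.1 and 3.2, the sample version of $(K,H)$ equals $(K_n,H_n)$ with probability arbitrarily close to one when $L$ and $n$ are large.

For $1\le s\le n/2$, let

$$A_s(u,y)=\{\zeta:|u\cdot\zeta-y|\le s(1+|\zeta|)/n\},\qquad N_s=\Pi(A_s(u,y)).$$

Under the normal law, $u\cdot\zeta$ is independent of the projection of $\zeta$ on $u^\perp$. This gives $\mathbb EN_s\le Cs$ for $y\in Y_2$.

Suppose that $u'$ and $y'$ are within $s/n$ of $u$ and $y$. Then $A_s(u,y)$ contains every point with $u'\cdot\zeta=y'$, and every point counted in exactly one of $V(u,y)$ and $V(u',y')$.

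### 4.2. Directions that are almost records

Fix $y\in Y_2$, and define

$$D(u,y)=V(u,y)-\min_{\vartheta(u')\le\vartheta(u)}V(u',y),\qquad Q(t)=n^d\int_UP(D(u,y)\le t)\,du.$$

Let $a=\sup_{t\ge1}t^{-3d}Q(t)$, which is finite.

**LEMMA 4.1** *For $u\in U$, let $A_u$ be a set with $\lambda(A_u)\le\beta$, where $\beta\ge1$, and put $N=\Pi(A_u)$. Let $F_u\ge0$ depend only on $\Pi\cap A_u$, with $\|F_u\|_2\le\gamma$. Then, for $t\ge0$,*

$$n^d\int_U\mathbb E\big[F_u1\{D\le t+N\}\big]\,du\le C\gamma a(t+\beta)^{3d+1}.$$

**Proof.** Let $D'$ be computed from $\Pi\setminus A_u$. It is independent of $(F_u,N)$, and $|D-D'|\le N$. Since $P(N\le2\beta)\ge1/2$,

$$P(D'\le t')\le2P(D\le t'+2\beta).$$

The Cauchy–Schwarz inequality and $P(N\ge j)\le e^{2\beta-j}$ give
$$\mathbb E[F_u1\{N=j\}]\le\gamma\min(1,e^{\beta-j/2}).$$
The expression to be estimated is therefore at most

$$2\gamma\sum_{j\ge0}\min(1,e^{\beta-j/2})\,Q(t+2j+2\beta).$$

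Now insert the definition of $a$. ■

**LEMMA 4.2** *We have $a\le Cn^{1/3}$.*

**Proof.** Call $u\in U$ *$\delta$-isolated* if every $u'$ with $\vartheta(u')\le\vartheta(u)$ and $V(u',y)\le V(u,y)$ is within distance $\delta$ of $u$. Two $\delta$-isolated directions with the same value of $V$ are within $\delta$ of each other. So the set of these directions has measure at most $C\delta^d$ times the number of values of $V(\cdot,y)$ on $U$.

That number has expectation at most $Cn^{1/3}$. Indeed, the mean of $V$ varies by $O(nR^2)$ on $U$. The centred oscillation has expectation $O(\sqrt{nR})$, by fact a) in Lemma 3.1 after conditioning on the total number of points. Hence

$$\int_UP(u\text{ is }\delta\text{-isolated})\,du\le C\delta^dn^{1/3}.\tag{5}$$

Let $J\ge1$ be an integer with $J^3\le n$. Let $\omega$ range over an orthonormal basis of $u^\perp$ and its negatives, and define the $2d$ disjoint sets

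$$A^\omega=\Big\{bu+v:\ y\le b\le y+J^3/n,\ \ v\perp u,\ \ |v+\omega|\le\tfrac1{2\sqrt d}\Big\}.$$

Their intensities $\lambda_\omega$ lie between $cJ^3$ and $CJ^3$. Their points are not counted in $V(u,y)$.

Write another direction in $U$ as $u'=u\cos t+\tau\sin t$, with a unit vector $\tau\perp u$. Some $\omega$ satisfies $\tau\cdot\omega\ge1/\sqrt d$. For $\zeta\in A^\omega$ we then have

$$u'\cdot\zeta\le y+\frac{J^3}n-\frac{\sin t}{2\sqrt d}<y\qquad\text{if }t>\delta:=\frac{4\sqrt d\,J^3}n.$$

Add $J+1$ independent points to each $A^\omega$, distributed according to the normalized intensity. If $D(u,y)\le J$ beforehand, then $u$ is $\delta$-isolated afterwards.

With $N^\omega$ denoting the count in $A^\omega$, the enlarged process has density

$$\prod_\omega\frac{N^\omega(N^\omega-1)\cdots(N^\omega-J)}{\lambda_\omega^{J+1}}$$

with respect to the law of $\Pi$. Call the original configuration *good* if $N^\omega\le(1+1/J)\lambda_\omega$ for every $\omega$. On enlargements of good configurations the density is at most $(1+C/J)^{2d(J+1)}\le C$. Therefore

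$$P(D\le J,\ \text{good})\le C\,P(u\text{ is }\delta\text{-isolated}).$$

A configuration fails to be good with probability at most $Ce^{-cJ}$. Apply Lemma 4.1 to the indicator of this event, with $A_u=\bigcup_\omega A^\omega$. Together with (5), this yields

$$Q(J)\le CJ^{3d}n^{1/3}+Ce^{-cJ}J^{9d+3}a.$$

The inequality also holds for $J^3>n$, since then $Q(J)\le Cn^d\le CJ^{3d}$.

Choose a constant $J_0$ such that the last term is at most $a/2$ for all $J\ge J_0$. For $t\ge1$, take $J=\max(J_0,\lceil t\rceil)$. We obtain $t^{-3d}Q(t)\le Cn^{1/3}+a/2$. Taking the supremum and using $a<\infty$ proves the lemma. ■

### 4.3. Counting the jumps

For a nonnegative random function $F(u,y)$, put

$$\mathcal I(F)=n^{d+1}\int_{Y_2}\int_UF\;1\{D\le N_1,\ |V-k|\le N_1\}\,du\,dy.$$

**LEMMA 4.3** *Fix $s\ge1$. Suppose that $F(u,y)$ depends only on $\Pi\cap A_s(u,y)$ and that $\|F(u,y)\|_4\le\gamma$. Then, for large $n$,*

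$$\mathbb E\,\mathcal I(F)\le C\gamma s^{3d+2}n^{1/3},\qquad\mathbb E\,|\{y\in Y:r(y)\le s/n\}|\le Cs/n.$$

**Proof.** Let $A_0$ be the unit ball about $(m-z-2)e_1$. Its points are counted in $V$ throughout $U\times Y_2$, so they do not affect $D$. For large $n$ they lie outside $A_s$. Their number is Poisson with mean at least $cn$. Hence

$$P\big(|V-k|\le N_{s'}\ \big|\ \Pi\setminus A_0\big)\le C(1+N_{s'})n^{-1/2},\qquad1\le s'\le s.\tag{6}$$

Use (6) with $s'=1$. Then apply Lemmas 4.1 and 4.2 to $F(1+N_s)$, with $t=0$ and $\beta=Cs$. Since $|Y_2|\le Cn^{-1/2}$, the first bound follows.

If $0<r(y)\le s/n$, then $k<V(e_1,y)\le k+N_s(e_1,y)$. Integrating (6) over $y$ gives the second bound. ■

Let $u_*$ be a minimizer at a level $y_*\in Y$ with $r(y_*)\ge1/n$. Its *box* consists of the pairs $(u,y)$ with

$$\operatorname{dist}(u,u_*)\le1/n,\qquad\vartheta(u)<\vartheta(u_*),\qquad y_*\le y\le y_*+1/n.$$

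Each section of the box at a fixed level has measure at least $cn^{-d}$. Throughout the box,

$$k<\min_{\vartheta(u')\le\vartheta(u)}V(u',y)\le V(u,y)\le k+N_1(u,y).\tag{7}$$

Thus the indicator in $\mathcal I$ equals one there.

**PROPOSITION 4.1** *We have $\mathbb EK\le Cn^{1/3}$ and $\mathbb E(H+\Lambda)\le Cn^{-2/3}$. For fixed $T\ge1$, the set*

$$Y^T=\{y\in Y:r(y)-r(y-T/n)<T^{3/2}/n\}$$

*satisfies $\limsup_n n^{2/3}\,\mathbb E|Y^T|\le Ce^{-c\sqrt T}$.*

**Proof.** *The number of jumps.* Let $u_*$ be a minimizer at a jump $y_*$ counted by $K$. Then $q(u_*)=y_*$, and $u_*$ is a local maximizer of $q$.

Discard $k$ points with the smallest values of $u_*\cdot\zeta$. Let $\mathcal Z$ consist of the remaining points with value $y_*$. Near $u_*$ we have $q(u)\ge\min_{\zeta\in\mathcal Z}u\cdot\zeta$, with equality at $u_*$.

The right-hand side is concave and positively homogeneous, and it has a positive local maximum on the sphere at $u_*$. This is therefore its maximum over the unit ball. Consequently,

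$$y_*u_*\text{ is the point of }\operatorname{conv}\mathcal Z\text{ nearest to the origin}.\tag{8}$$

For $(u,y)$ in the box of $u_*$, we have $\mathcal Z\subset A_1(u,y)$. By (8), a pair $(u,y)$ belongs to the boxes of at most $2^{N_1}$ jumps. So there are at most $C\mathcal I(2^{N_1})$ jumps with $r(y_*)\ge1/n$.

In the same way, the number of jumps with $r(y_*)<1/n$ is at most

$$n\int_{Y_2}2^{N_1(e_1,y)}1\{|V(e_1,y)-k|\le N_1(e_1,y)\}\,dy.$$

This has expectation $O(1)$ by (6). Lemma 4.3 now bounds $\mathbb EK$.

*The lengths.* Integrating the sections of the boxes gives

$$H\le Cn^{-1}\mathcal I(1)+|\{y\in Y:r(y)\le1/n\}|.$$

Next take a maximal $3/n$-separated subset of $r(Y)\cap[1/n,R]$. The corresponding boxes are disjoint, so $n\Lambda\le1+C\mathcal I(1)$. Lemma 4.3 bounds both expectations.

*The set $Y^T$.* Put $s=T^{3/2}$. For $\vartheta(u)>s/n$, obtain $u^-$ by moving $u$ a distance $s/n$ towards $e_1$. Define

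$$F(u,y)=1\{V(u,y)-V(u^-,y-T/n)<N_1(u,y)\},$$

and put $F=0$ for the other $u$. This variable depends only on the points of $A_s(u,y)$.

The difference of counts is a difference of two independent Poisson variables whose means sum to at most $Cs$. Its expectation is

$$n\big[\Phi(y-m\cos\vartheta(u))-\Phi(y-T/n-m\cos\vartheta(u^-))\big]\ge cT.$$

Bernstein's inequality and the tail bound for $N_1$ give $\|F\|_4\le Ce^{-c\sqrt T}$.

Let $y\in Y^T$ with $r(y)>2s/n$, and let $u$ lie in the section at level $y$ of the corresponding box. Then $\vartheta(u^-)<r(y-T/n)$, so $V(u^-,y-T/n)>k$. By (7), $F(u,y)=1$. Hence

$$|Y^T|\le Cn^{-1}\mathcal I(F)+|\{y\in Y:r(y)\le2s/n\}|.$$

Lemma 4.3 completes the proof, since the exponential absorbs the power of $s$. ■

**Proof of Theorem 2.1.** Only part ii) remains. The upper bound follows from Proposition 4.1, Markov's inequality and (4).

For the lower bound, some translate of the lattice $(T/n)\mathbb Z$ has at least $n(H-|Y^T|)/T$ points in $Y\setminus Y^T$. Their images under $r$ are $T^{3/2}/n$-separated. They lie in $r(Y)$, which is a union of at most $K+1$ intervals of total length $\Lambda$. Hence

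$$T(K+1)\ge nH-n|Y^T|-n\Lambda/\sqrt T.$$

By Proposition 4.1, for every $b>0$,

$$\limsup_nP_{\rm Poisson}\big(nH\ge2bn^{1/3},\ T(K+1)<bn^{1/3}\big)\le\frac C{b\sqrt T}.$$

First choose $L$ so large that $(K,H)=(K_n,H_n)$ with high probability. Then use Lemma 3.1 to choose $b$ so small that $nH_n\ge2bn^{1/3}$ with high probability. Finally take $T$ large and apply (4). ■

## 5. The limit law for two assets

Let $p=2$, $u_\theta=(\cos\theta,\sin\theta)$ and $\zeta=(b,\xi)$. We stay in the Poisson model and use the Mecke equation and its bivariate form (Last and Penrose, 2017, Chapter 4). The former states that

$$\mathbb E\sum_{\zeta\in\Pi}g(\zeta,\Pi\setminus\zeta)=\mathbb E\int g(\zeta,\Pi)\,\lambda(d\zeta),\qquad g\ge0.$$

Call $y\in Y$ *regular* if the following conditions hold:

- $r(y)<R$, and the minimizer $\theta(y)=\pm r(y)$ is unique;
- exactly one point $\zeta\in\Pi$ lies on the line $u_{\theta(y)}\cdot\zeta=y$;
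- the derivative $v(y)$ of $u_\theta\cdot\zeta$ at $\theta(y)$, taken away from $\theta=0$, is positive.

Almost surely, all but finitely many levels in $Y$ are regular. At a regular level $r'(y)=1/v(y)$, and so $\Lambda=\int_Ydy/v(y)$.

**LEMMA 5.1** *We have $\mathbb E\big|K-n\varphi(z)\big(H/2+\Lambda/\sqrt{2\pi}\big)\big|=o(n^{1/3})$.*

**Proof.** Put $g(\zeta,\Pi)=1$ if some $y\in Y$ has a unique minimizer $\theta(y)$ with

$$u_{\theta(y)}\cdot\zeta=y,\qquad\xi\,\theta(y)<0,$$

and put $g=0$ otherwise. In the first case $b=\psi(y,|\xi|)$, where

$$\psi(y,t)=\frac{y+t\sin r(y)}{\cos r(y)}.$$

This function is strictly increasing in $y$, so the level is unique. A change of variables gives

$$\begin{aligned}\int g\,d\lambda&=n\int_Y\int_0^\infty\varphi(\psi-m)\varphi(t)\,\frac{1+(t\cos r+\psi\sin r)\,r'}{\cos r}\,dt\,dy\\&=(1+o(1))\,n\varphi(z)\big(H/2+\Lambda/\sqrt{2\pi}\big),\end{aligned}\tag{9}$$

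with an error factor that is uniform over configurations. We compare this integral, and then $K$, with
$$K'=\sum_{\zeta\in\Pi}g(\zeta,\Pi\setminus\zeta).$$

*Comparison with the integral.* Put $\nabla_{\zeta'}g(\zeta)=g(\zeta,\Pi\cup\zeta')-g(\zeta,\Pi)$. Expanding the square and applying the Mecke equations gives

$$\mathbb E\Big(K'-\int g\,d\lambda\Big)^2=\mathbb E\int g\,d\lambda+\mathbb E\iint\nabla_{\zeta'}g(\zeta)\,\nabla_\zeta g(\zeta')\,d\lambda\,d\lambda.\tag{10}$$

To see that the last term vanishes, consider

$$Y(\zeta)=\{y\in Y_1:r(y)\le R,\ \psi(y,|\xi|)\le b\}.$$

This is an initial segment of $Y_1$. If $y\in Y(\zeta')$, then $u_\theta\cdot\zeta'\ge y$ for all $|\theta|\le r(y)$. So adding $\zeta'$ changes neither $r(y)$ nor the minimizers at that level. At other levels it can only increase $r$.

Hence $Y(\zeta)\subset Y(\zeta')$ implies $\nabla_{\zeta'}g(\zeta)=0$. Any two initial segments are nested, so the integrand in (10) is identically zero. By (9) and Proposition 4.1, the left-hand side of (10) is $O(n^{1/3})$.

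*Comparison with $K$.* Suppose that $g(\zeta,\Pi\setminus\zeta)=1$, with level $y$. By the Mecke equation, $y$ is almost surely regular for $\Pi\setminus\zeta$. After $\zeta$ is restored, $q$ is, near $\theta(y)$, the minimum of an increasing and a decreasing function that meet at height $y$. At all other $|\theta|\le r(y)$ we have $q<y$. Thus $y$ is a jump. Different points give different jumps, so $K'\le K$.

Conversely, let $y$ be a jump with $0<r(y)<R$. By (8), $yu_\theta$ for a minimizer $\theta$ is either a point of $\Pi$ or the foot of the perpendicular from the origin to a line through two points. Almost surely these candidates have distinct norms. So the minimizer is unique, and at most two points lie on the line $u_\theta\cdot\zeta=y$.

For a point on this line, the derivative of $u_\theta\cdot\zeta$ is $(\xi-y\sin\theta)/\cos\theta$. If all points on the line have $|\xi|>n^{-1/4}$, each derivative has the sign of $\xi$. A local maximum of $q$ then requires two points with opposite signs.

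The point with $\xi\theta<0$ is not counted in $V(u_{\theta'},y)$ for $|\theta'|\le r(y)$. Removing it leaves the minimizer unchanged. It therefore contributes to $K'$, with level $y$.

As in Proposition 4.1, the remaining jumps number at most $C\mathcal I(F)$ plus a variable of bounded mean, where

$$F=2^{N_1}\,1\{\Pi\cap A_1\text{ contains a point with }|\xi|\le n^{-1/4}\}.$$

Since $\|F\|_4\to0$ uniformly, Lemma 4.3 gives $\mathbb E(K-K')=o(n^{1/3})$. ■

**LEMMA 5.2** *We have $\mathbb E\big|\Lambda-\sqrt{\pi/2}\,H\big|=o(n^{-2/3})$.*

**Proof.** Fix a level $y\in Y_1$. When it is regular, write the point on its line as $\zeta=yu_\theta+vu_\theta^\perp$. Here $v>0$, and $u_\theta^\perp$ is the unit tangent pointing away from $e_1$. In the coordinates $(\theta,v)$ the intensity is

$$n\varphi(y-m\cos\theta)\,\varphi(v+m\sin|\theta|)\,v\,d\theta\,dv.$$

If $|\theta'|\le|\theta|$ and $t=|\theta-\theta'|>0$, then

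$$u_{\theta'}\cdot\zeta=y\cos t-v\sin t<y.\tag{11}$$

Thus the event that $y$ is regular with minimizer $\theta$ does not depend on $v$. By the Mecke equation, given $\theta(y)$ and all the other points, $v(y)$ has a density proportional to $v\varphi(v+m\sin r(y))$.

This density is at most $Cve^{-v^2/2}$ and converges uniformly to $ve^{-v^2/2}$. In particular, the conditional mean of $1/v(y)$ tends uniformly to $\sqrt{\pi/2}$. Replacing $1/v(y)$ by $\kappa_y=\min(1/v(y),\tau)$ changes this mean by at most $C/\tau$.

Since $\mathbb EH\le Cn^{-2/3}$, it suffices to prove, for fixed $\tau$, that

$$\mathbb E\Big|\int\chi_y\,dy\Big|=o(n^{-2/3}),\qquad\chi_y=1\{y\text{ regular}\}\big(\kappa_y-\mathbb E[\kappa_y\mid\theta(y)]\big).\tag{12}$$

Fix $T\ge1$. On the event that $y$ is regular, replace $v(y)$ by a conditionally independent copy $v^*$. Mark quantities of the new configuration by a star. The conditional independence gives $\mathbb E[\chi_y\chi^*_{y-T/n}]=0$.

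Suppose that $y\notin Y^T$ and $\min(v(y),v^*)>2/\sqrt T$. For $|\theta'|\le r(y-T/n)$ we then have $t\ge T^{3/2}/n$ in (11). Both versions of the point therefore satisfy $u_{\theta'}\cdot\zeta<y-T/n$. It follows that $\chi^*_{y-T/n}=\chi_{y-T/n}$.

The conditional probability that $\min(v(y),v^*)\le2/\sqrt T$ is at most $C/T$. With constants now depending on $\tau$, Proposition 4.1 gives

$$\limsup_nn^{2/3}\Big|\int\mathbb E[\chi_y\chi_{y-T/n}]\,dy\Big|\le C\limsup_nn^{2/3}\Big(\mathbb E|Y^T|+\frac{\mathbb EH}T\Big)\le\frac CT.$$

Put $\bar\chi_y=J^{-1}\sum_{i=1}^J\chi_{y-i/n}$. This function has the same integral as $\chi$, and its support has measure at most $H+J/n$. Expanding the square and using the last bound yields

$$\limsup_nn^{2/3}\,\mathbb E\int\bar\chi_y^2\,dy\le C\,\frac{1+\log J}J.$$

By the Cauchy–Schwarz inequality,

$$\Big(\mathbb E\Big|\int\chi_y\,dy\Big|\Big)^2\le(\mathbb EH+J/n)\,\mathbb E\int\bar\chi_y^2\,dy.$$

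Letting first $n$ and then $J$ tend to infinity proves (12). ■

**Proof of Theorem 2.2.** Lemmas 5.1 and 5.2 give $\mathbb E|K-n\varphi(z)H|=o(n^{1/3})$ for every $L$. Apply (4) and let $L$ grow. We obtain

$$K_n=n\varphi(z)H_n+o_P(n^{1/3}).$$

By Brownian scaling, $\max_t(bW(t)-mt^2/2)$ has the law of $(b^4/m)^{1/3}M$. In Lemma 3.1 we have $b^4=2/(\pi\varphi(z)^2)$. Multiplication by $\varphi(z)$ gives the stated constant. ■

## 6. Conclusions

For normal returns satisfying (A1) and (A2), the two approximations of the shortfall constraint give efficiency sets of different topological type. The fitted normal model gives an arc with probability tending to one. Relative frequencies give an order of $n^{1/3}$ components, all but one of them crowded into a region of size $n^{-2/3}$. More data shrink the broken region but increase the number of breaks.

Assumption (A2) was used beyond inequality (1) only to identify the fully invested part of the frontier. Under (A1) and (1) alone, the same proofs count the components of the part of $E_n$ with variance at most $(\sigma_n^*)^2$. The constraint may then cut the frontier elsewhere as well, and we have not counted the pieces created there.

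For three or more assets we have proved the order of $K_n$ but no limit law. The proof of Lemma 5.1 uses the fact that, for two assets, the observation that ends a piece has no influence on the earlier records. We have no counterpart of this fact in higher dimensions. Non-normal returns are not covered.
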